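# The minimax rate of single-index estimation with limited memory and repeated passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer composite quantile regression (CQR) estimates the index of a single-index model without holding all $n$ observations in memory. We determine how accurate an estimator of the index can be if it keeps $B\ge\log^4n$ bits and reads the data $T$ times in a fixed order. The dimension is fixed, and the link is non-constant with $s\ge2$ bounded derivatives. The covariates have an unknown density on a compact convex set, bounded away from zero and Hölder of order $\alpha\in[0,1]$. The errors have a smooth density, positive at the quantiles used, and need no moments. Up to logarithmic factors, the minimax rate is
$$n^{-1/2}+(nBT)^{-(s+\alpha)/(2s+1)}.$$
For a twice differentiable link and a merely continuous design density, polylogarithmic memory and passes therefore give only the nonparametric exponent $2/5$. For errors such as Student's $t$, the lower bound holds in every neighborhood of every model in the class. A multilevel CQR estimator attains the rate.

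*Keywords:* Single-index model; Composite quantile regression; Memory constraint; Minimax lower bound.

*2010 MSC:* 62G08; 62G20; 62C20.

## 1. Introduction

The single-index model combines an unknown curve with a parameter that can be estimated at the root-$n$ rate (Härdle et al., 1993). It has the form
$$Y=g(\mathbf X^\top\gamma)+\varepsilon, \tag{1.1}$$
where $\mathbf X\in\mathbb R^p$, $p\ge2$, the link $g$ is unknown, and $\varepsilon$ is independent of $\mathbf X$. The index $\gamma$ is a unit vector with positive first component.

Jiang and Yu (2020) considered (1.1) for data that exceed the primary memory. They computed a non-iterative version of the CQR estimator of Zou and Yuan (2008) on each of a fixed number of blocks and combined the results. Their scheme reads the data once to estimate $\gamma$, and it reduces the memory by a constant factor. This raises three questions. How much further can the memory be reduced? How much accuracy is lost beyond that point? Can iteration, that is, rereading the data, recover the loss?

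For quantile regression, Volgushev et al. (2019) found limits on the number of blocks that can be averaged, and Chen et al. (2019) relaxed the restriction in linear models by iterating. For estimation of a whole regression function, Zhang and Simon (2022) and Quan and Lin (2024) gave rate-optimal one-pass methods with essentially minimal memory. Memory lower bounds for finite-dimensional parameters, such as those of Steinhardt and Duchi (2015) and Dagan and Shamir (2018), are driven by a growing dimension. In (1.1) the dimension is fixed and the answer occupies only $O(\log n)$ bits.

The lower bounds closest to ours concern uniformity testing. Diakonikolas et al. (2019) treated one pass. Li and Lyu (2025) treated several passes through a reduction to two-party problems inspired by Dinur (2020); see also Lovett and Zhang (2023). In those problems one hypothesis is a known distribution. In ours, a high-dimensional nuisance is present under both hypotheses, and the covariates keep revealing it. To our knowledge, the minimax rate for the index as a function of memory and passes has not been determined.

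This paper makes two contributions, under the smoothness and non-degeneracy conditions summarized in the abstract.

(1) We prove a lower bound of order $(nBT)^{-(s+\alpha)/(2s+1)}$, up to a logarithmic factor, for all estimators with $B$ bits and $T$ passes. For error densities $f$ with bounded $f'/f$ and $f''/f$, it holds locally at every model, and along a subsequence at a generic fixed model.

(2) We construct a CQR estimator that matches this bound and the parametric bound, up to logarithms, for all $B\ge\log^4n$ and $T\ge1$. It does not need to know $\alpha$. Thus memory and passes affect the rate only through their product.

Section 2 gives the lower bounds and Section 3 the estimator. Section 4 contains examples, and Section 5 concludes. The conditions and proofs are collected in the Appendix.

## 2. Lower bounds for single-index models

### 2.1. Estimators with limited memory

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1.1). A *$(B,T)$-estimator* has a state in $\{0,1\}^B$ and reads the observations in order, $T$ times. Each new state is an arbitrary measurable function of the old state, the current observation, its position, the pass number, and a random seed independent of the data. The output is a function of the final state and the seed. Computing time and the length of the seed are unrestricted.

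Fix an integer $s\ge2$, a number $\alpha\in[0,1]$, and a compact convex set $\mathcal X\supset\{\|x\|\le2\}$. Let $\|g\|_{C^s}$ be the usual $C^s$ norm on $[-u_*,u_*]$, where $u_*=\max_{\mathcal X}\|x\|$. For a continuous function $q$ on $\mathcal X$, let
$$\|q\|_\alpha=\sup|q|+\sup_{x\ne x'}\frac{|q(x)-q(x')|}{\|x-x'\|^\alpha},$$
with the second term omitted when $\alpha=0$.

A model is a quadruple $(\gamma,g,P,f)$, where $P$ is the law of $\mathbf X$ and $f$ is the error density. Let $\Theta_\alpha$ be the class of models satisfying Conditions **C1–C3** in the Appendix. Write
$$\nu=\frac{s+\alpha}{2s+1},\qquad \kappa=\frac{n^{1/(2s)}}{BT},\qquad \rho_n(B,T)=\{nBT\log^4(e\kappa)\}^{-\nu}.$$

### 2.2. Local and pointwise lower bounds

**Theorem 2.1.** Let $(\gamma_0,g_0,P_0,f)$ be a model such that $P_0(\mathcal X)=1$, $\mathbf X^\top\gamma_0$ has a bounded density, $g_0\in C^s$, and $f$ satisfies **C4**. For $\epsilon>0$, let $\mathcal N_\epsilon$ consist of the models with the same $f$ and
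$$\|\gamma-\gamma_0\|+\|g-g_0\|_{C^s}+\|dP/dP_0-1\|_\alpha<\epsilon .$$
There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, $B\ge\log_2n$ and $T\ge1$ with $\kappa\ge1$, every $(B,T)$-estimator satisfies
$$\sup_{\mathcal N_\epsilon}\Pr\{\|\hat\gamma-\gamma\|\ge c\,\rho_n(B,T)\}\ge\frac13. \tag{2.1}$$

The unfavorable model in (2.1) may change with $n$. The next result removes this dependence.

**Theorem 2.2.** Fix $f$ satisfying **C4**. Let $\hat\gamma_n$ be $(B_n,T_n)$-estimators with $B_n\ge\log_2n$ and $B_nT_n\le n^{1/(2s)}$ for large $n$, and let $\epsilon_n=o\{\rho_n(B_n,T_n)\}$. Consider the triples $(\gamma,g,\pi)$ satisfying **C1–C2**, where $\pi$ is the design density, with the metric given by the three norms above. For all triples in a dense $G_\delta$ subset,
$$\limsup_{n\to\infty}\Pr(\|\hat\gamma_n-\gamma\|>\epsilon_n)\ge\frac14 .$$

**Remark 2.1:** For $\alpha=0$ we have $\rho_n=n^{-1/2}\{\kappa/\log^4(e\kappa)\}^{s/(2s+1)}$. Hence root-$n$ estimation, uniformly on $\mathcal N_\epsilon$, requires $BT\ge c\,n^{1/(2s)}$, with no logarithmic loss.

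**Remark 2.2:** Condition **C4** covers the Student $t$, Cauchy and logistic laws. For normal errors, (2.1) holds with $\rho_n$ divided by $\sqrt{\log n}$; see the end of the proof.

**Remark 2.3:** The proof puts the same random signs, about $D$ of them, into the link and the design. This device is familiar from semiparametric lower bounds (Robins et al., 2009). We choose it so that, to first order, a rotation of the index is invisible in a single observation. The main work is to show that an estimator retains information of order at most $nBT/D$, up to logarithms, about the amplitude of the link perturbation. For this we split the score over all dyadic time scales and bound each part by a two-party inequality.

## 3. Multilevel CQR method for massive datasets

### 3.1. Multilevel CQR method

Let $\tau_k=k/(K+1)$ and $c_k=F^{-1}(\tau_k)$ for $k=1,\dots,K$, where $F$ is the error distribution function, and let $\lambda=\sum_kf(c_k)$. Suppose that pilot values $\tilde g,\tilde c_k,\tilde\lambda$ and a unit vector $\beta$ are given. Put
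$$U=\mathbf X^\top\beta,\qquad V=\mathbf X-U\beta,\qquad w=I(|U|\le1,\ \|V\|\le1),$$
$$Z=\tilde g'(U)V,\qquad R=\sum_{k=1}^K\big[\tau_k-I\{Y-\tilde g(U)<\tilde c_k\}\big].$$
Thus $R$ is the CQR score.

The cells of level $l$ are the $2^l$ equal subintervals of $[-1,1]$. Let $\mathcal P_l$ be the orthogonal projection, for the inner product $E(w\,\cdot\,\cdot)$, onto functions of $U$ that are polynomials of degree less than $s$ on each such cell. Put $\Delta_l=\mathcal P_l-\mathcal P_{l-1}$. For $H\in\{R,Z\}$ and $l_0\le l_1$, define
$$\begin{aligned}\Psi(H)&=E\{w(Z-\mathcal P_{l_1}Z)H^\top\}\\&=E\{w(Z-\mathcal P_{l_0}Z)H^\top\}-\sum_{l=l_0+1}^{l_1}E\{w(\Delta_lZ)(\Delta_lH)^\top\}.\end{aligned}\tag{3.1}$$
The first term on the right is a sum over cells of level $l_0$. The term with index $l$ is a sum over cells of level $l-1$.

For a cell $Q$ of length $h$, rescale $Q$ to $[0,1]$. Let $\mathbf b_Q(u)\in\mathbb R^{2s}$ list the monomials of degree less than $s$ in the rescaled variable, restricted to either half of $Q$. Set
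$$\mathbf v=(\mathbf b_Q(U)^\top,Z^\top,R)^\top,\qquad M_Q=h^{-1}E\{wI(U\in Q)\mathbf v\mathbf v^\top\}.$$
By the least squares formula, $Q$ contributes $h\Phi(M_Q)$ to its term in (3.1). Here $\Phi$ is one of four fixed rational functions, according to $H$ and the type of term. Each is smooth wherever the leading $2s\times2s$ Gram block is positive definite.

Under **C1–C2**, all the $M_Q$ lie in a known compact subset of that region (see Lemma 4). We multiply $\Phi$ by a smooth cutoff equal to one near this subset, so that its first two derivatives are bounded everywhere.

With a small constant $c_*>0$, set
$$J=\lceil\tfrac14\log_2n\rceil,\quad d_1=\lfloor c_*B/\log^2n\rfloor,\quad T_1=\lceil T/J\rceil,\quad d=\min\{d_1T_1,\lfloor n^{1/(2s)}\rfloor\}.$$
Let $2^{l_0}$ and $D=2^{l_1}$ be the largest powers of two not exceeding $d$ and $(nd)^{1/(2s+1)}$, respectively. Then $l_0\le l_1$ and $D\le n^{1/4}$.

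**Step 3.1** (Pilot). Fix a dense sequence $(x_i,y_i)$ in $\mathbb R^{p+1}$. From the first $\lfloor n/2\rfloor$ observations, record the empirical distribution function at $(x_i,y_i)$ and $(x_i,\infty)$ for $i\le\lceil\log n\rceil$. Choose a model in $\Theta_0$ whose maximal discrepancy from these values is within $1/n$ of the infimum. It supplies $\beta_0=\tilde\gamma$, $\tilde g$, $\tilde c_k$ and $\tilde\lambda$.

**Step 3.2** (Multilevel moments). Take consecutive segments of the remaining data, of lengths $n_j=\lfloor n2^{j-J-2}\rfloor$, $j=1,\dots,J$. At stage $j$, use $\beta=\beta_{j-1}$ and scan segment $j$ a total of $T_1$ times, treating all terms of (3.1) in parallel.

For a term with $q$ cells, cut the segment into $\lceil q/d\rceil$ equal windows, ignoring any remainder. Assign each cell to one window and one scan, with at most $d_1$ cells for each such pair. Estimate $M_Q$ by its sample version $\hat M_Q$ on that window. Add $h\Phi(\hat M_Q)$, with the sign in (3.1), to a running total, and release the cell's storage. This gives $\hat\Psi(R)$ and $\hat\Psi(Z)$.

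**Step 3.3** (Update). Normalize
$$\beta+\tilde\lambda^{-1}\{\hat\Psi(Z)+\beta\beta^\top\}^{-1}\hat\Psi(R) \tag{3.2}$$
and round it to an $n^{-1}$-net of the unit sphere to obtain $\beta_j$. Keep $\beta$ if this is undefined. The final estimator is $\hat\gamma^{ML}=\beta_J$.

All summands in Step 3.2 are rounded to multiples of $n^{-2}$.

### 3.2. Rate of the resulting estimator

Let $r_n(B,T)=n^{-1/2}+(nBT/\log^3n)^{-\nu}$.

**Theorem 3.1.** For large $n$, all $B\ge\log^4n$ and all $T\ge1$, $\hat\gamma^{ML}$ is a $(B,T)$-estimator. There is a constant $C$ such that, for all $x>0$,
$$\sup_{\Theta_\alpha}\Pr\{\|\hat\gamma^{ML}-\gamma\|>x\,r_n(B,T)\}\le C/x+o(1),$$
where $o(1)$ is uniform in $B$, $T$ and $x$.

Let $\mathcal R_n(B,T)$ be the infimum of all $r$ for which some $(B,T)$-estimator has $\sup_{\Theta_\alpha}\Pr(\|\hat\gamma-\gamma\|>r)\le1/4$.

**Theorem 3.2.** Suppose that $\Theta_\alpha$ contains a model satisfying **C4**. There are $c,C>0$ such that, for large $n$, all $B\ge\log^4n$ and all $T\ge1$,
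$$c\{n^{-1/2}+(nBT\log^4n)^{-\nu}\}\le\mathcal R_n(B,T)\le C\{n^{-1/2}+(nBT/\log^3n)^{-\nu}\}.$$

**Remark 3.1:** The approximation bias is a product of two errors, as in series estimation of partially linear models (Donald and Newey, 1994). Using fewer observations for the finer terms of a telescoping sum is the idea of multilevel Monte Carlo (Giles, 2008).

**Remark 3.2:** Step 3.1 only serves to provide a consistent pilot in little memory. We make no claim about its computing time.

## 4. Examples

### 4.1. The setting of Jiang and Yu

Jiang and Yu (2020) assume two derivatives of $g$ and continuity of the index density. This corresponds to $s=2$ and $\alpha=0$.

For an example within their Conditions C2–C4, let $\mathbf X$ consist of the first two coordinates of a uniform point on the unit sphere in $\mathbb R^3$. Take $g_0(u)=u$, $t_3$ errors and $\epsilon=1/2$. For every model in $\mathcal N_\epsilon$, the density of any unit projection of $\mathbf X$ is half the average of $dP/dP_0$ over a circle of that sphere. It is therefore continuous on $[-1,1]$ and lies between $1/4$ and $3/4$.

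Theorem 2.1 applies to this example. If numbers are stored with $O(\log n)$ bits, uniform root-$n$ estimation has the following costs.

(i) A one-pass scheme that holds one of $M$ equal blocks, together with running sums of fixed dimension, needs $M=O(n^{3/4}\log n)$.

(ii) An iterative scheme that holds only a fixed number of $p$-vectors and $p\times p$ matrices needs at least of order $n^{1/4}/\log n$ passes.

### 4.2. The effect of design smoothness

For $\alpha<1/2$, Theorem 3.2 places the root-$n$ threshold on $\Theta_\alpha$ at $BT=n^{(1-2\alpha)/(2s+2\alpha)}$, up to logarithms. For $\alpha\ge1/2$, one pass with $\lceil\log^4n\rceil$ bits suffices.

Table 1. Consequences of Theorem 3.2, with logarithmic factors omitted.

| $s$ | $\alpha$ | Error with polylogarithmic $BT$ | $BT$ needed for root-$n$ |
|---|---|---|---|
| 2 | 0 | $n^{-2/5}$ | $n^{1/4}$ |
| 2 | 1/4 | $n^{-9/20}$ | $n^{1/9}$ |
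| 2 | 1/2 | $n^{-1/2}$ | $1$ |
| 3 | 0 | $n^{-3/7}$ | $n^{1/6}$ |

## 5. Conclusion

Under **C1–C3**, we found the minimax rate for the index, up to logarithms, for every memory size $B\ge\log^4n$ and every number of passes. As far as the exponent is concerned, a non-iterative method with $BT$ bits is as accurate as an iterative method with $B$ bits and $T$ passes.

We have not determined the exact logarithmic factors or the best asymptotic variance above the threshold. The lower bound concerns passes in a fixed order and does not cover random access to the data.

## Appendix

Fix $K\ge1$ and $L>1$. The conditions are as follows.

**C1.** The first component of $\gamma$ exceeds $1/L$, $g\in C^s$, $\|g\|_{C^s}<L$, and $\max_{|u|\le1}|g'(u)|>1/L$.

**C2.** $\mathbf X$ takes values in $\mathcal X$ and has a continuous density $\pi$ there, with $\min\pi>1/L$ and $\|\pi\|_\alpha<L$.

**C3.** $F(0)=1/2$, the functions $f,\dots,f^{(s-1)}$ are continuous and bounded by $L$, and $f\ge1/L$ on $[c_1,c_K]$.

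**C4.** $f$ is positive and twice continuously differentiable, and $f'/f$ and $f''/f$ are bounded.

**Remark:** Condition **C4** is used only for lower bounds. The hypothesis of Theorem 3.2 holds whenever $L$ is large enough. Below, $c$ and $C$ denote positive constants that do not depend on $n,B,T$. In Lemmas 1 and 2 they are absolute.

The first lemma is a sparse, second-moment relative of the correlation inequality of Hadar et al. (2019). Liu (2021) proved related bounds for biased bits. The proof uses the tensorization idea of those papers and the cut-and-paste identity of Bar-Yossef et al. (2004).

**Lemma 1.** Let $\xi_1,\dots,\xi_m,\zeta_1,\dots,\zeta_m$ be independent symmetric variables in $\{0,\pm1\}$, with $\Pr(\xi_i\ne0)=q_1$ and $\Pr(\zeta_i\ne0)=q_2$, where $0<q_1,q_2\le\delta$. Let $\Pi$ be a finite-valued variable with entropy $\mathsf H(\Pi)$. If the vectors $\xi$ and $\zeta$ are independent given $\Pi$, then
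$$E\Big\{\sum_i\zeta_iE(\xi_i\mid\Pi)\Big\}^2\le C\delta\,\mathsf H(\Pi).$$

**Proof.** Put $\mathcal F_i=(\Pi,\xi_{<i},\zeta_{>i})$. Let $\bar\xi_i,\bar\zeta_i,a_i,b_i$ be the conditional expectations of $\xi_i,\zeta_i,\xi_i^2,\zeta_i^2$ given $\mathcal F_i$.

By conditional independence, $e_i=(\xi_i-\bar\xi_i)(\zeta_i-\bar\zeta_i)$ is orthogonal to all functions of $(\Pi,\xi_{<i},\zeta)$ and to all functions of $(\Pi,\xi,\zeta_{>i})$. In particular, it is orthogonal to $e_j$ and $\xi_j\zeta_j$ for $j\ne i$, and to all functions of $(\Pi,\zeta)$. Moreover,
$$E(e_i\xi_i\zeta_i)=Ee_i^2=E\{(a_i-\bar\xi_i^2)(b_i-\bar\zeta_i^2)\}.$$
For $S=\sum_i\xi_i\zeta_i$ we have $ES^2=\sum_iE(a_ib_i)$. Bessel's inequality gives
$$E\{E(S\mid\Pi,\zeta)\}^2\le ES^2-\sum_iEe_i^2\le\sum_iE(\bar\xi_i^2b_i+\bar\zeta_i^2a_i).$$
The left side is the quantity to be bounded.

Let $\mathsf I$ denote mutual information, and put $\iota_i=\mathsf I(\xi_i;\mathcal F_i)$ and $\iota_i'=\mathsf I(\zeta_i;\mathcal F_i)$. Since $\iota_i=\mathsf I(\xi_i;\Pi\mid\xi_{<i})$, and similarly for $\iota_i'$, the chain rule gives $\sum_i(\iota_i+\iota_i')\le2\mathsf H(\Pi)$. By symmetry, it remains to prove
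$$E(\bar\xi_i^2b_i)\le C\delta(\iota_i+\iota_i'). \tag{A.1}$$

Pinsker's inequality gives $E\bar\xi_i^2\le2\iota_i$, which handles the event $\{b_i\le4\delta\}$. Its complement $G$ is empty unless $\delta<1/4$, which we now assume. Let $Q_{uv}$ be the mass function of $\mathcal F_i$ given $(\xi_i^2,\zeta_i^2)=(u,v)$, and write $\mathsf h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$. On $G$, Bayes' formula and conditional independence give $Q_{11}\ge4Q_{10}$. Therefore
$$E(\bar\xi_i^2b_iI_G)\le E(a_ib_iI_G)=q_1q_2Q_{11}(G)\le4q_1q_2\,\mathsf h^2(Q_{11},Q_{10}).$$

Conditional independence also gives $Q_{11}Q_{00}=Q_{10}Q_{01}$. Thus $\mathsf h(Q_{11},Q_{00})=\mathsf h(Q_{10},Q_{01})$, and
$$\mathsf h(Q_{11},Q_{10})\le2\mathsf h(Q_{10},Q_{00})+\mathsf h(Q_{01},Q_{00}).$$
Finally, Kullback–Leibler divergence dominates $\mathsf h^2$, so
$$\iota_i=\mathsf I(\xi_i;\mathcal F_i\mid\zeta_i)\ge\tfrac34\,\mathsf I(\xi_i^2;\mathcal F_i\mid\zeta_i=0)\ge\tfrac38q_1\mathsf h^2(Q_{10},Q_{00}).$$
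Likewise $\iota_i'\ge\frac38q_2\mathsf h^2(Q_{01},Q_{00})$. These inequalities prove (A.1). ∎

We next define an auxiliary stream on the time interval $[0,N)$, where $N$ is a positive integer. Let $\omega_1,\dots,\omega_m$, $m\ge2$, be independent uniform signs. Let $\mathcal A$ consist of all sets $\{j\}$ and $\{j,j+1\}$ of indices, and put $\omega_A=\prod_{j\in A}\omega_j$. Two kinds of items arrive, according to independent Poisson processes of rate one.

- For each $j$, *keys* display $(j,\omega_j)$.
- For each $A\in\mathcal A$, *coins* display $(A,z)$. Given $\omega$, the values $z\in\{\pm1\}$ are independent with mean $t\omega_A$.

Every item also carries an independent uniform mark. Denote the joint law, including $\omega$ and the seed, by $\mathbb P_t$. An algorithm reads the same items in order of arrival in each pass. Its updates depend on the state, the item, the pass number and the seed, and it may also update its state between passes.

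**Lemma 2.** Let $\mathcal E$ be an event determined by the seed and the final state of an algorithm with $B\ge1$ bits and $T$ passes. For $0\le t\le m^{-3/2}$,
$$|\mathbb P_t(\mathcal E)-\mathbb P_0(\mathcal E)|\le Ct\sqrt{NBT}\,\log^2\{e+m/(BT)\}.$$

**Proof.** Differentiating the likelihood gives
$$\frac d{dt}\mathbb P_t(\mathcal E)=\frac{E_t(I_{\mathcal E}S)}{1-t^2},\qquad S=\sum_{\text{coins }(A,z)}(\omega_Az-t).$$
Split $\mathcal A$ into singletons, pairs with even minimum, and pairs with odd minimum. Each family consists of disjoint sets. It suffices to bound the part of $S$ that comes from one family.

*Decomposition of the score.* The *level* of a coin $(A,z)$ is the least $l\ge0$ such that the dyadic interval $\mathcal I$ of length $2^{-l}$ containing it has no key with index $\min A$. This is finite almost surely. Its *rank* $r\ge1$ is its position among the coins with label $A$ in $\mathcal I$. Let $S_{l,r}$ be the contribution of the coins with level $l$ and rank $r$.

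Fix $l$ and $r$, and put $\delta=2^{-l}$. For a dyadic interval $\mathcal I$ of length $\delta$, let $\mathcal A_{\mathcal I}$ contain the sets $A$ in the family for which $\mathcal I$ has no key with index $\min A$. Let $\xi_A$ be the value of the $r$th coin with label $A$ in $\mathcal I$, or zero if there is none.

If $l=0$, put $\zeta_A=\omega_A$. If $l\ge1$, put $\zeta_A=\omega_A$ when the dyadic sibling of $\mathcal I$ has a key with index $\min A$, and $\zeta_A=0$ otherwise. Then
$$S_{l,r}=\sum_{\mathcal I}S_{\mathcal I},\qquad S_{\mathcal I}=\sum_{A\in\mathcal A_{\mathcal I}}(\xi_A\zeta_A-t\xi_A^2\zeta_A^2).$$

Let $\mathcal K$ be generated by $\omega$, the seed and all keys, including their times and marks. Given $\mathcal K$, all these summands are independent and centered. There are $N/\delta$ intervals, $\Pr(\xi_A\ne0)\le\delta^r/r!$ and $\Pr(\zeta_A\ne0)\le\delta$. Hence
$$E_tS_{l,r}^2\le Nm\delta^r/r!\le2Nm\,2^{-l-r}. \tag{A.2}$$

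*Reduction to one interval.* Let $\Pi_{\mathcal I}$ list the states on entering and leaving $\mathcal I$ in every pass. It has at most $2BT$ bits. Let $\Pi$ collect these lists over all intervals of length $\delta$.

For a given seed, a specified value of $\Pi_{\mathcal I}$ occurs exactly when two conditions hold:

(a) the items inside $\mathcal I$ turn each specified entry state into the specified exit state;

(b) the items outside $\mathcal I$ produce each specified entry state from the preceding exit state, or from the initial state.

This follows by induction over passes. Similarly, a feasible value of $\Pi$ occurs exactly when (a) holds for every interval.

Given $\mathcal K$, each condition (a) involves only the coins of its own interval. The coins of different intervals therefore remain independent given $(\mathcal K,\Pi)$, and
$$\sigma_{\mathcal I}:=E_t(S_{\mathcal I}\mid\mathcal K,\Pi)=E_t(S_{\mathcal I}\mid\mathcal K,\Pi_{\mathcal I}).$$
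For distinct intervals, $E_t(\sigma_{\mathcal I}\sigma_{\mathcal I'})=E_t(S_{\mathcal I}S_{\mathcal I'})=0$. Since $\mathcal E$ is determined by $(\mathcal K,\Pi)$,
$$|E_t(I_{\mathcal E}S_{l,r})|^2\le\sum_{\mathcal I}E_t\sigma_{\mathcal I}^2. \tag{A.3}$$

*One interval with fair coins.* Put $S^0=\sum_{A\in\mathcal A_{\mathcal I}}\xi_A\zeta_A$ and $\mathcal G=(\mathcal K,\Pi_{\mathcal I})$. Let $\mathbb P'$ be obtained from $\mathbb P_t$ by making all coins in $\mathcal I$ fair.

Under $\mathbb P'$, condition on the seed and the keys in $\mathcal I$. The coins in $\mathcal I$ are then independent of $\omega$ and the outside items. The signs $\omega_A$, $A\in\mathcal A_{\mathcal I}$, are independent and uniform, because the sets are disjoint and each contains an unrevealed sign.

By (a) and (b), the coins in $\mathcal I$ remain independent of $\omega$ and the outside items given $\Pi_{\mathcal I}$. In particular, their law given $\mathcal G$ equals their law given $\Pi_{\mathcal I}$. Lemma 1 applies, and averaging over the conditioning gives
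$$E'\{E'(S^0\mid\mathcal G)\}^2\le C\delta BT. \tag{A.4}$$

*Return to biased coins.* The ratio $\Lambda=d\mathbb P_t/d\mathbb P'$ is the product of $1+t\omega_Az$ over the coins in $\mathcal I$. Their expected number is at most $2m\delta$, and $(\sqrt{1+t}+\sqrt{1-t})/2\ge1-t^2$. Thus
$$E'(\sqrt\Lambda-1)^2\le4m\delta t^2.$$

Let $\|\cdot\|_{\mathcal G}$ be the conditional $L^2(\mathbb P')$ norm. Put $\bar\Lambda=E'(\Lambda\mid\mathcal G)$ and $\chi=(\Lambda/\bar\Lambda)^{1/2}$. Then $\|\chi\|_{\mathcal G}=1$ and $\|\chi-1\|_{\mathcal G}\le2\|\sqrt\Lambda-1\|_{\mathcal G}$. As $|S^0|\le m$,
$$\big|\bar\Lambda^{1/2}E_t(S^0\mid\mathcal G)-E'(S^0\mid\mathcal G)\big|=\big|E'\{(\chi\sqrt\Lambda-1)S^0\mid\mathcal G\}\big|\le3m\|\sqrt\Lambda-1\|_{\mathcal G}.$$
Also $E_t(S_{\mathcal I}-S^0)^2\le t^2m^2\delta$. Together with (A.4), these bounds give
$$E_t\sigma_{\mathcal I}^2\le C\delta(BT+m^3t^2)\le C\delta BT.$$

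*Summation.* By (A.2) and (A.3),
$$|E_t(I_{\mathcal E}S_{l,r})|\le C\sqrt N\min\{BT,\ m2^{-l-r}\}^{1/2}.$$
The series $\sum_{l,r}S_{l,r}$ converges absolutely in $L^2$ by (A.2). There are $i$ pairs with $l+r=i$, so the sum of these bounds is at most $C\sqrt{NBT}\log^2\{e+m/(BT)\}$. Integration in $t$ completes the proof. ∎

**Proof of Theorem 2.1.** Set
$$D=\big\lceil\{nBT\log^4(e\kappa)\}^{1/(2s+1)}\big\rceil,\qquad a=a_0D^{-\alpha},\qquad b_*=b_0D^{-s},$$
where $a_0,b_0>0$ are small constants. For large $n$ we have $n^{1/(2s+1)}\le D\le n$ and $D/(BT)\le C\kappa^2$.

*The models.* Choose a smooth $\phi\ge0$, supported on $[-1,1]$, with $\sum_{j\in\mathbb Z}\phi^2(\cdot-j)=1$. Put $\phi_j(u)=\phi(Du-j)$ for $|j|\le u_*D+1$. The number $m$ of these indices is of order $D$. Take a unit vector $\mathbf e\perp\gamma_0$, and write
$$u=x^\top\gamma_0,\qquad v=g_0'(u)\,x^\top\mathbf e,\qquad W=\sum_j\omega_j\phi_j .$$
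For $b\in\{0,b_*\}$, consider
$$\gamma_b=\gamma_0\cos(ab)+\mathbf e\sin(ab),\qquad g_{b,\omega}=g_0-bW,\qquad dP_\omega\propto\{1+avW(u)\}\,dP_0 .$$
We have $|W|\le\sqrt2$, $\|bW\|_{C^s}\le Cb_0$ and $\|avW\|_\alpha\le Ca_0$. For small $a_0,b_0$, all these models lie in $\mathcal N_\epsilon$, and $|av|\le1/4$.

Uniformly in $x$ and $\omega$, Taylor expansion gives
$$g_{b,\omega}(x^\top\gamma_b)=g_0(u)+b\{av-W(u)\}+O(b^2D).$$
Let $\psi=-f'/f$, evaluated below at $y-g_0(u)$, and let $\mu_0$ be the law of $(\mathbf X,Y)$ in the base model. For large $n$, define the positive measure
$$d\mu_{b,\omega}=(1+avW)\{1+b(av-W)\psi\}\,d\mu_0 . \tag{A.5}$$
Since $\int\psi f=0$, its mass is at least $1/2$, and after normalization its design is $P_\omega$.

By **C4**, $f(z-\Delta)/f(z)=1+\Delta\psi(z)+O(\Delta^2)$ uniformly in $z$ and $|\Delta|\le1$. Hence the chi-square divergence of the model from the normalized measure (A.5) is $O(b^4D^2)$. As $s\ge2$,
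$$nb^4D^2\le CnD^{2-4s}\le Cn^{-1/5}.$$
The corresponding $n$-fold products are therefore $o(1)$ apart in total variation.

*Simulation from keys and coins.* Since $W^2=1+2\sum_j\omega_j\omega_{j+1}\phi_j\phi_{j+1}$,
$$(1+avW)(av-W)=av(1-W^2)+(a^2v^2-1)W=\sum_{A\in\mathcal A}\omega_Ah_A,$$
where
$$h_{\{j\}}=(a^2v^2-1)\phi_j,\qquad h_{\{j,j+1\}}=-2av\,\phi_j\phi_{j+1}.$$
Note that $\sum_A|h_A|\le2$ and $1\le\sum_j\phi_j\le\sqrt2$. For $z=\pm1$, define
$$q^{\rm coin}_{A,z}=\frac14\Big(|h_A|+\frac{zh_A\psi}{\|\psi\|_\infty}\Big),\qquad q^{\rm key}_{j,z}=\phi_j\Big(\frac{1-\frac14\sum_A|h_A|}{\sum_i\phi_i}+zav\Big).$$
These functions lie in $[0,2]$ and do not depend on $b$ or $\omega$. Each vanishes unless $u$ is in an interval of length $2/D$. Since the index density is bounded, each has $\mu_0$-integral at most $C_0/D$.

Take the auxiliary stream with $t=4\|\psi\|_\infty b$ and $N=\lceil4C_0n/D\rceil$. Given an item with associated function $q$, retain it with probability $(D/C_0)\int q\,d\mu_0$. Replace a retained item by an observation with law proportional to $q\,d\mu_0$. Use the item's mark for both operations, so that every pass produces the same observations.

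The definitions give
$$\sum_jq^{\rm key}_{j,\omega_j}+\sum_A\sum_{z=\pm1}\frac{1+tz\omega_A}2\,q^{\rm coin}_{A,z}=\frac{d\mu_{b,\omega}}{d\mu_0}.$$
Given $\omega$, the retained observations thus form a Poisson process with intensity $(D/C_0)\mu_{b,\omega}$ per unit time. Their number has mean at least $2n$, and they are independent draws from the normalized measure (A.5).

Feed the first $n$ of them to the estimator. Fewer than $n$ are available with probability $o(1)$. With a counter that is reset in each pass, this algorithm uses at most $3B$ bits.

*Testing.* Let $\mathcal E=\{\|\hat\gamma-\gamma_0\|<ab_*/4\}$. For large $n$ we have $t\le m^{-3/2}$. By Lemma 2, the probabilities of $\mathcal E$ under $b=0$ and $b=b_*$, averaged over $\omega$, differ by at most
$$Cb_0D^{-s-1/2}\sqrt{nBT}\,\log^2(e\kappa)+o(1)\le Cb_0+o(1).$$
Choose $b_0$ so that this is eventually below $1/3$. Since $\|\gamma_{b_*}-\gamma_0\|\ge ab_*/2$, under one of the models the error is at least $ab_*/4$ with probability at least $1/3$. Finally, $ab_*\ge c\rho_n$, which proves (2.1).

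For standard normal errors, use $\psi(z)=zI(|z|\le2\sqrt{\log n})$ and divide $b_*$ by $\sqrt{\log n}$. The order of $t$ is unchanged, and the chi-square divergence is $O(b^4D^2+b^2/n)=o(1/n)$. The rest of the proof applies as written, and other normal laws follow by a change of location and scale. This proves Remark 2.2. ∎

**Proof of Theorem 2.2.** The triples satisfying **C1–C2** form an open subset of a complete metric space. Let $\mathcal C_N$ contain those for which $\Pr(\|\hat\gamma_n-\gamma\|>\epsilon_n)\le1/4$ for all $n\ge N$.

For each $n$, the law of the sample depends continuously on the triple in total variation. By Fatou's lemma, the probability above is lower semicontinuous, so $\mathcal C_N$ is closed. Every ball around a triple contains some $\mathcal N_\epsilon$, because $\|\pi q-\pi\|_\alpha\le\|\pi\|_\alpha\|q-1\|_\alpha$. Theorem 2.1 therefore shows that $\mathcal C_N$ has empty interior. By Baire's theorem, the complement of $\bigcup_N\mathcal C_N$ is the required set. ∎

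**Lemma 3.** The pilot error
$$\eta=\|\tilde\gamma-\gamma\|+\max_{|u|\le1}\{|\tilde g-g|+|\tilde g'-g'|\}(u)+\max_k|\tilde c_k-c_k|+|\tilde\lambda-\lambda|$$
tends to zero in probability, uniformly over $\Theta_0$.

**Proof.** By Hoeffding's inequality, with probability tending to one uniformly, the true and fitted distribution functions differ by at most $n^{-1/4}$ at all recorded points. It therefore suffices to take two sequences in $\Theta_0$ whose distribution functions have vanishing difference at every $(x_i,y_i)$ and $(x_i,\infty)$, and to show that $\eta\to0$ between them.

Condition **C3** gives $|c_k|\le L$. Every subsequence thus has a further subsequence along which, for both sequences, $\gamma$ and the $c_k$ converge, $g$ converges in $C^1$, $F$ converges in $C^1$ on compact sets, and $\pi$ converges weak-star in $L^\infty$. Mark the limits by subscripts 1 and 2. The limits of $F$ may be defective.

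The points $(x_i,\infty)$ give $\pi_1=\pi_2\ge1/L$ almost everywhere. The other points and continuity then give
$$F_1\{y-g_1(x^\top\gamma_1)\}=F_2\{y-g_2(x^\top\gamma_2)\},\qquad x\in\mathcal X,\ y\in\mathbb R .$$
Each $F_i$ is monotone and has a positive derivative at zero, so it equals $1/2$ only there. Hence the regression functions agree, and $F_1=F_2$.

By **C1**, the common regression function has a nonzero gradient somewhere. With the sign restriction, this forces $\gamma_1=\gamma_2$, and then $g_1=g_2$ on $[-2,2]$. The limiting quantiles agree because the derivative of $F_1$ is positive at each of them. The limits of $\lambda$ therefore agree too. ∎

**Lemma 4.** Let $\bar r=n^{-1/2}+D^{-s-\alpha}$, and let $e_j=\sum_{H\in\{R,Z\}}\|\hat\Psi(H)-\Psi(H)\|$ at stage $j$. If $B\ge\log^4n$, then
$$Ee_j\le C2^{J-j}\bar r$$
for large $n$, uniformly over $\Theta_\alpha$.

**Proof.** Condition on the pilot and the earlier segments. By **C2**, the density of $U$ weighted by $w$ is
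$$\pi_w(u)=\int_{v\perp\beta,\ \|v\|\le1}\pi(u\beta+v)\,dv\in[c,C],\qquad |u|\le1 .$$
Thus the matrices $M_Q$ are bounded, and their Gram blocks $G_Q$ have eigenvalues in $[c,C]$.

For $H\in\{R,Z\}$, the function $E(H\mid\mathbf X=x)$ is bounded and Lipschitz. Consequently $E(H\mid U=u,w=1)$ has oscillation at most $Ch^\alpha$ on a cell of length $h$. Since $\Delta_l$ annihilates constants on each cell $Q$ of level $l-1$, the coefficients $\mathbf d_H$ of $\Delta_lH$ in the basis $\mathbf b_Q$ are $O(h^\alpha)$.

For $l>l_0$ we have $\Phi(M_Q)=\mathbf d_Z^\top G_Q\mathbf d_H$, and all three factors are smooth functions of $M_Q$. The product rule gives
$$\|\nabla\Phi(M_Q)\|\le Ch^\alpha. \tag{A.6}$$

Let $N_l$ be the window length for this term, so that $N_l\ge c\,n_jd\,2^{-l}$. Expand $\sum_Qh\{\Phi(\hat M_Q)-\Phi(M_Q)\}$ to first order. Since $E\|\hat M_Q-M_Q\|^2\le C/(hN_l)$, the remainder has expected norm at most $C2^l/N_l$.

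The linear part is a centered sum of independent contributions from the observations. Before centering, an observation contributes only to the cell containing it, and only if it lies in that cell's window. By (A.6), the contribution is at most $Ch^\alpha/N_l$. The variance is therefore at most
$$\sum_QN_l\cdot Ch\cdot(h^\alpha/N_l)^2\le Ch^{2\alpha}/N_l .$$

The same argument applies to the first term of (3.1), with a bounded gradient and window length $n_j$. Rounding adds $O(Dn^{-2})$. Summing over the terms gives
$$Ee_j\le C\Big\{n_j^{-1/2}+\frac d{n_j}+\frac{D^{1/2-\alpha}+\log n}{\sqrt{n_jd}}+\frac{D^2}{n_jd}\Big\}.$$
Now $c\log^2n\le d\le n^{1/4}$, $nd\ge D^{2s+1}$ and $2s-1\ge s+\alpha$. The right side is thus at most $C(n/n_j)\bar r$. ∎

**Proof of Theorem 3.1.** The pilot is a function of counters occupying $O(\log^2n)$ bits. There are $O(\log n)$ terms in (3.1), each holding at most $d_1$ cells at a time, and each cell needs $O(\log n)$ bits. For small $c_*$, the total is at most $B$. Each stage begins in the pass in which its predecessor ends, so the number of passes is $1+J(T_1-1)\le T$.

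Consider one stage. Put $\delta=\|\gamma-\beta\|$ and $\gamma_\perp=\gamma-(\beta^\top\gamma)\beta$. Then
$$\beta+\gamma_\perp=\gamma+O(\delta^2),\qquad \mathbf X^\top\gamma=U+V^\top\gamma_\perp+O(\delta^2).$$
Let $\Gamma(z)=\sum_k\{\tau_k-F(\tilde c_k-z)\}$ and $G=\Gamma\circ(g-\tilde g)$. By **C1** and **C3**, $\|G\|_{C^s}\le C$. On $\{w=1\}$, Taylor expansion gives
$$E(R\mid\mathbf X)=\Gamma\{g(\mathbf X^\top\gamma)-\tilde g(U)\}=G(U)+\tilde\lambda Z^\top\gamma_\perp+O\{(\eta+\delta)\delta\}.$$

Write $\mu(u)=E(Z\mid U=u,w=1)$. The oscillation bound in Lemma 4 and piecewise Taylor approximation of $G$ give
$$E\{w(Z-\mathcal P_{l_1}Z)G\}=E\{w(\mu-\mathcal P_{l_1}\mu)(G-\mathcal P_{l_1}G)\}=O(D^{-\alpha-s}).$$
Hence
$$\Psi(R)=\tilde\lambda\Psi(Z)\gamma_\perp+O\{D^{-s-\alpha}+(\eta+\delta)\delta\}. \tag{A.7}$$

Given $U$ and $w=1$, the density of $V$ is bounded below on the unit ball of $\beta^\perp$. Also $\int_{-1}^1(\tilde g')^2\ge c$, because the pilot satisfies **C1**. Therefore
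$$\Psi(Z)\succeq E\{w\,\tilde g'(U)^2\operatorname{Cov}(V\mid U,w=1)\}\succeq c(\mathbf I_p-\beta\beta^\top).$$
Thus $\Psi(Z)+\beta\beta^\top$ has a bounded inverse. Moreover $\beta^\top\gamma_\perp=0$ and $\tilde\lambda\ge K/L$.

Insert (A.7) into (3.2), and note that normalization at most doubles the distance to a unit vector. With $\delta_j=\|\beta_j-\gamma\|$, we obtain
$$\delta_j\le C_1\{(\eta+\delta_{j-1})\delta_{j-1}+\bar r+e_j\}$$
whenever $\eta$, $\delta_{j-1}$, $\bar r$ and $e_j$ are below a fixed small constant.

Since $\bar r\le Cn^{-2/5}$, Lemma 4 gives $E\sum_je_j\le C2^J\bar r\le Cn^{-3/20}$. Also $\delta_0\le\eta$. By Lemma 3 and induction, with probability tending to one uniformly, all $\delta_j$ stay small and
$$\delta_j\le\tfrac14\delta_{j-1}+C_1(\bar r+e_j),\qquad j=1,\dots,J.$$
On this event,
$$\delta_J\le4^{-J}+C_1\sum_{j=1}^J4^{j-J}(\bar r+e_j).$$
The right side has expectation at most $C\bar r$, by Lemma 4 and $4^{-J}\le n^{-1/2}$. The choice of $d$ gives $\bar r\le Cr_n(B,T)$. Markov's inequality completes the proof. ∎

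**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.1.

For the lower bound, take a model in $\Theta_\alpha$ that satisfies **C4**. Rotating its index by $cn^{-1/2}$ gives a chi-square divergence of order at most $c^2/n$ per observation. The two-point argument then yields $\mathcal R_n\ge c'n^{-1/2}$. If $\kappa<1$, this suffices because $(nBT)^{-\nu}\le n^{-1/2}$.

If $\kappa\ge1$, apply Theorem 2.1 as well. The inequalities in **C1–C2** are strict, so $\mathcal N_\epsilon\subset\Theta_\alpha$ for small $\epsilon$. Finally, $\log(e\kappa)\le\log n$ for large $n$. ∎
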